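\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Optimal Depth for Phase-Only Neural Networks with Random Mixing Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the depth needed by phase-only neural networks, in which trainable diagonal phase masks alternate with frozen unitary mixers. For independent Haar mixers of width $N$, we prove that $M$ masks interpolate $K\geq C\log N$ samples of a random unitary teacher with high probability if $M(N-1)+1\geq 2NK-K^2$, and with probability zero otherwise. In particular, $N+1$ masks exactly realize all but an exponentially small fraction of the unitary matrices, which confirms a numerically observed threshold. We also prove that, with high probability, $N+\lceil4\log_2N\rceil$ masks realize every unitary matrix. This is optimal up to the additive logarithmic term.
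\end{abstract}

\end{frontmatter}

\section{Introduction}

Replacing a dense weight matrix by a product of cheap structured layers is a common way to design neural networks. When the weights must preserve norms, a natural trainable layer multiplies each coordinate by a phase. Such layers are combined with fixed transforms in unitary recurrent networks \cite{arjovsky}, whose limited capacity was pointed out in \cite{wisdom}. They are also the trainable part of diffractive and other optical neural networks \cite{linx,kulce,morizur}, where the transforms between the phases are fixed by the hardware. A basic question for these models is how deep the product has to be before it can replace a dense layer.

Let $\mathrm U(N)$ be the group of $N\times N$ unitary matrices, $\nu$ its Haar probability measure and $\mathbb T$ its subgroup of diagonal matrices. Given frozen \emph{mixers} $V_1,V_2,\ldots\in\mathrm U(N)$, a \emph{phase-only network} of width $N$ and depth $M$ is an element of
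\begin{equation}\label{network}
 \Phi_M:=\{D_MV_M\cdots D_2V_2D_1V_1:\ D_1,\dots,D_M\in\mathbb T\}.
\end{equation}
Only the \emph{masks} $D_j$ are trained. We call the architecture \emph{universal} if $\Phi_M=\mathrm U(N)$. The input mixer $V_1$ is often omitted, which changes neither universality nor $\nu(\Phi_M)$. Since a common phase can be moved from one mask to another, there are at most $M(N-1)+1$ effective parameters. Universality therefore requires $M\geq N+1$.

Numerical experiments \cite{saygin,zelaya} found that randomly drawn targets are fitted as soon as $M=N+1$, with little dependence on the choice of dense mixers. This led to the conjecture that the parameter count is also sufficient for typical mixers. Recently, \'Alvarez-Vizoso and Barral \cite{alvarez} showed that the literal statement is false: for almost all mixers, $\Phi_{N+1}$ misses some target. Sufficient depths linear in $N$ are known for specially structured mixers \cite{bell,lopez,girouard}, while the generation results for general mixers \cite{borevich,morizur} do not give a prescribed depth. Two questions thus remain open for typical mixers. Is $N+1$ the true threshold for most targets? And what depth suffices for all targets?

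In this note we address both questions for independent Haar mixers and large $N$. We prove that the parameter count gives the exact interpolation threshold, both for whole matrices and for smaller training sets. We then show that $N+O(\log N)$ masks are universal. As a consequence, a phase-only ReLU network reproduces every dense ReLU network of the same width, up to an output scale, with $1+o(1)$ phases per dense weight. The main new tool is a bound on the proportion of $\mathbb T$-invariant vectors in a representation of $\mathrm U(N)$, which is uniform in both $N$ and the representation.

\section{Interpolation Threshold Analysis}

From now on, the mixers are independent with law $\nu$. Let $x_1,\dots,x_K\in\mathbb C^N$ be fixed linearly independent inputs. Their labels $y_k=Ux_k$ are generated by a teacher $U$ with law $\nu$, independent of the mixers. The labels have the same Gram matrix as the inputs, so they range over a manifold of real dimension $2NK-K^2$. Define
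$$
 p(N,K,M):=\mathbb P\left[\mbox{there is } W\in\Phi_M \mbox{ with } Wx_k=y_k \mbox{ for } k=1,\dots,K\right].
$$
Our first main result locates the transition of this probability exactly.

\begin{theorem}\label{Theorem:threshold}
There are absolute constants $C_0,c_0>0$ such that for $N\geq3$, $C_0\log N\leq K\leq N$ and $M\geq1$,
$$
 \begin{array}{ll}
 p(N,K,M)=0 & \mbox{if } M(N-1)+1<2NK-K^2,\\[3pt]
 p(N,K,M)\geq1-e^{-c_0K} & \mbox{if } M(N-1)+1\geq2NK-K^2.
 \end{array}
$$
\end{theorem}

No overparameterization is needed in Theorem \ref{Theorem:threshold}, since the second case includes equality between the numbers of parameters and constraints. Within the stated range of $K$, a network of depth $M\leq N+1$ thus memorizes up to
$$
 \left\lfloor N-\sqrt{(N-1)(N+1-M)}\right\rfloor
$$
samples and no more. For $K$ much smaller than $N$, this amounts to about two masks per sample. Taking $K=N$ and applying Markov's inequality, we obtain the following corollary.

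\begin{corollary}\label{Corollary:most}
Let $N\geq3$ satisfy $N\geq C_0\log N$. With probability at least $1-e^{-c_0N/2}$ over the mixers,
$$
 \nu(\Phi_N)=0\qquad\mbox{and}\qquad\nu(\Phi_{N+1})\geq1-e^{-c_0N/2}.
$$
\end{corollary}

Corollary \ref{Corollary:most} proves, for Haar mixers of large width, the form of the conjecture that experiments with random targets \cite{saygin,zelaya} actually test. It also reconciles such experiments with \cite{alvarez}. Unreachable targets do exist at depth $N+1$, but they have exponentially small measure, and every other target is realized with zero error.

\section{Universal Depth Analysis}

We next consider worst-case targets. Denote by $M^*$ the smallest $M$ for which $\Phi_M=\mathrm U(N)$. Every larger depth is then universal as well. A product of two sets of measure greater than $1/2$ is the whole group, so Corollary \ref{Corollary:most} already gives $M^*\leq2N+2$ with high probability. Our second main result removes the factor two.

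\begin{theorem}\label{Theorem:universal}
There are absolute constants $N_0,c_1>0$ such that for $N\geq N_0$, with probability at least $1-e^{-c_1N}$,
\begin{equation}\label{universal}
 N+2\leq M^*\leq N+\lceil4\log_2N\rceil.
\end{equation}
\end{theorem}

The lower bound in \eqref{universal} holds almost surely and is due to \cite{alvarez}. To our knowledge, no upper bound linear in $N$ had been proved for random mixers. For Fourier mixers and even $N$, the bound $6N+1$ of \cite{lopez} was recently improved to $2N+5$ in \cite{girouard}. For mixers built from balanced beam splitters, the design of \cite{bell} can be written with $N+2$ masks; see also \cite{yasir}. These constructions rely on exact identities satisfied by their mixers, and the guarantee obtained from them in \cite{alvarez} for nearby mixers is approximate. Theorem \ref{Theorem:universal} shows that all but an exponentially small fraction of mixer sequences are exactly universal within $O(\log N)$ masks of the best possible design. By the invariance of $\nu$, it remains valid when the mixers are multiplied by arbitrary unitary errors independent of them.

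The theorem also applies to nonlinear networks. Let $\sigma(t)=\max\{t,0\}$ act separately on the real and imaginary parts of each coordinate. Define the phase-only ReLU network by
\begin{equation}\label{relu-network}
 \mathcal N_M(x):=\sigma\circ\mathcal L_M\circ\dots\circ\sigma\circ\mathcal L_1(x),\qquad \mathcal L_j(u):=D_jV_ju+b_j,
\end{equation}
where $D_j\in\mathbb T$ and $b_j\in\mathbb C^N$.

\begin{corollary}\label{Corollary:relu}
Let $N\geq N_0$, $L\geq1$ and $M\geq L(N+5\log_2N)$. With probability at least $1-(N+1)e^{-c_1N}$, the mixers have the following property. For every bounded set $\mathcal X\subset\mathbb R^N$ and every dense network
$$
 f(x)=\sigma(A_L\cdots\sigma(A_1x+\theta_1)\cdots+\theta_L),\qquad A_\ell\in\mathbb R^{N\times N},\ \theta_\ell\in\mathbb R^N,
$$
there are masks, biases and a scalar $a>0$ such that $f=a\mathcal N_M$ on $\mathcal X$.
\end{corollary}

Related representation results with unrestricted diagonal entries were proved for Fourier mixers in \cite{huhtanen}, and for wider or skip-connected random networks in \cite{giannou}. In Corollary \ref{Corollary:relu}, every diagonal entry has modulus one, so every weight matrix stays unitary.

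We point out what is not proved here. Our results concern the existence of masks and do not provide a training algorithm. The constants are large and have not been optimized. It remains open whether $M^*=N+2$ with high probability, and whether our bounds hold when one mixer is repeated in every layer.

\section{Proofs}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We begin by recalling standard facts on representations \cite{goodman}. The irreducible unitary representations $\rho_\lambda$ of $\mathrm U(N)$ are indexed by integer vectors $\lambda_1\geq\dots\geq\lambda_N$. Let $d_\lambda$ be the dimension of $\rho_\lambda$, let $Z_\lambda$ be its space of $\mathbb T$-invariant vectors, and put $z_\lambda:=\dim Z_\lambda$. Then $z_\lambda=0$ unless $\lambda$ belongs to
$$
 \Lambda_N:=\{\lambda:\lambda_1+\dots+\lambda_N=0\},
$$
the set on which scalar matrices act trivially. Let $E_{ij}$ denote the action of the $(i,j)$ matrix unit in the derived representation. The Casimir operator $\sum_{i,j}E_{ij}E_{ji}$ acts as the scalar
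\begin{equation}\label{casimir}
 \sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)=:N(N-1)\kappa_\lambda.
\end{equation}
The restriction of $\rho_\lambda$ to $\mathrm U(N-1)$ is the direct sum, without multiplicity, of the $\rho_\mu$ with $\lambda_1\geq\mu_1\geq\lambda_2\geq\dots\geq\mu_{N-1}\geq\lambda_N$. We write $\mu\prec\lambda$ for this relation, and define $\kappa_\mu$ by \eqref{casimir} with $N-1$ in place of $N$.

The proof of Theorem \ref{Theorem:threshold} rests on seven lemmas. The first is a special case of the log-concavity of skew Schur functions, conjectured by Okounkov and proved in \cite{lam}.

\begin{lemma}\label{Lemma:schur}
For a partition $\alpha$ and $1\leq k\leq\alpha_1-1$, the symmetric function $s_{\alpha/(k)}^2-s_{\alpha/(k-1)}s_{\alpha/(k+1)}$ is a nonnegative combination of Schur functions.
\end{lemma}

The second is a known type of anti-concentration bound; see \cite{bobkov,aravinda} for sharp versions. We include a short proof of the form we use.

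\begin{lemma}\label{Lemma:logconcave}
Let $w$ be an integer-valued random variable whose mass function is positive and log-concave on a finite interval and zero elsewhere. Then
$$
 \max_k\mathbb P[w=k]\leq(1+\Var(w)/2)^{-1/2}.
$$
\end{lemma}

\begin{proof}
Translate $w$ so that its mass function $p$ attains its maximum $q$ at $0$. Write $\sum_{k\geq1}p(k)=qx$ and $\sum_{k\leq-1}p(k)=qy$, so that $u:=x+y=1/q-1$.

Suppose $x>0$ and set $g(k)=q(x/(1+x))^k$. Then $g(0)=p(0)$ and $\sum_{k\geq0}g(k)=\sum_{k\geq0}p(k)$. As $\log(p/g)$ is concave, there is $k_0\geq0$ such that $p(k)\geq g(k)$ for $0\leq k\leq k_0$ and $p(k)\leq g(k)$ for $k>k_0$. Hence $\sum_{k\geq0}(k^2-k_0^2)(p(k)-g(k))\leq0$, that is,
$$
 \sum_{k\geq0}k^2p(k)\leq\sum_{k\geq0}k^2g(k)=qx(1+x)(1+2x).
$$
The resulting bound is trivial for $x=0$, and the same argument applies to $k\leq0$. Therefore
$$
 \Var(w)\leq qu(1+u)(1+2u)=u(1+2u)\leq2u(u+2)=2(q^{-2}-1),
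$$
which is the claim.
\end{proof}

The third lemma is the key estimate. Its exponent is half the number of effective phases in one mask, and this is what makes the threshold exact.

\begin{lemma}\label{Lemma:zero-weight}
For $N\geq3$ and $\lambda\in\Lambda_N$,
\begin{equation}\label{zero-weight}
 \frac{z_\lambda}{d_\lambda}\leq\left(1+\frac{\kappa_\lambda}4\right)^{-(N-1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $z_\lambda>0$, and we use induction on $N$. For $N=3$, put $a=\lambda_1-\lambda_2+1$ and $b=\lambda_2-\lambda_3+1$. Then $d_\lambda=ab(a+b)/2$, and \eqref{casimir} gives $1+3\kappa_\lambda=(a^2+ab+b^2)/3$. Moreover, $z_\lambda$ is the number of integers $j$ with $(j,-j)\prec\lambda$, so $z_\lambda\leq\min\{a,b\}$. Thus
$$
 \frac{d_\lambda}{z_\lambda}\geq\frac{(a+b)\max\{a,b\}}2\geq\frac{a^2+ab+b^2}3=1+3\kappa_\lambda.
$$

Let $N\geq4$ and $\mathcal M:=\{\mu\in\Lambda_{N-1}:\mu\prec\lambda\}$. On the summand $\rho_\mu$, the operator $E_{NN}$ acts as $-\sum_i\mu_i$. Consequently,
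\begin{equation}\label{branching}
 \dim\ker E_{NN}=\sum_{\mu\in\mathcal M}d_\mu,\qquad Z_\lambda=\bigoplus_{\mu\in\mathcal M}Z_\mu.
\end{equation}
The operators $E_{ii}$ vanish on $Z_\lambda$. The operators $E_{ij}E_{ji}$ with $i\neq j$ preserve $Z_\lambda$. They are conjugate to each other under permutation matrices, which also preserve $Z_\lambda$. Their traces on $Z_\lambda$ are therefore equal, and \eqref{casimir} yields
$$
 \tr(E_{12}E_{21}|_{Z_\lambda})=z_\lambda\kappa_\lambda.
$$
The same identity holds for each $\mu\in\mathcal M$. Together with \eqref{branching}, this gives
$$
 \sum_{\mu\in\mathcal M}\frac{z_\mu}{z_\lambda}=1,\qquad\sum_{\mu\in\mathcal M}\frac{z_\mu}{z_\lambda}\kappa_\mu=\kappa_\lambda.
$$
The function $t\mapsto(1+t/4)^{(N-2)/2}$ is convex on $[0,\infty)$. By the induction hypothesis and Jensen's inequality,
\begin{equation}\label{jensen}
 \dim\ker E_{NN}\geq\sum_{\mu\in\mathcal M}z_\mu\left(1+\frac{\kappa_\mu}4\right)^{(N-2)/2}\geq z_\lambda\left(1+\frac{\kappa_\lambda}4\right)^{(N-2)/2}.
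\end{equation}

It remains to bound $\dim\ker E_{NN}$ from above. Let $w$ be a uniformly chosen eigenvalue of $E_{NN}$, counted with multiplicity, and let $\alpha$ be the partition with parts $\lambda_i-\lambda_N$. Expanding the character $s_\alpha(1^{N-1},t)$ in powers of $t$ gives
$$
 d_\lambda\,\mathbb P[w=\lambda_N+k]=s_{\alpha/(k)}(1^{N-1}),\qquad0\leq k\leq\alpha_1,
$$
and $w$ takes no other values. These numbers are positive because $\alpha$ has at most $N-1$ rows. They are log-concave in $k$ by Lemma \ref{Lemma:schur}.

Since $\sum_iE_{ii}=0$, symmetry gives $\mathbb Ew=0$. The invariant form $d_\lambda^{-1}\tr(d\rho_\lambda(A)\,d\rho_\lambda(B))$ on $\mathfrak{gl}_N$ vanishes for $A=I$. As $\mathfrak{sl}_N$ is simple, it equals $\gamma(\tr AB-N^{-1}\tr A\tr B)$ for some $\gamma$, and \eqref{casimir} gives $\gamma(N^2-1)=N(N-1)\kappa_\lambda$. Hence
$$
 \Var(w)=\gamma\left(1-\frac1N\right)=\frac{N-1}{N+1}\kappa_\lambda\geq\frac{\kappa_\lambda}2.
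$$
Lemma \ref{Lemma:logconcave} now shows that $\dim\ker E_{NN}=d_\lambda\mathbb P[w=0]\leq d_\lambda(1+\kappa_\lambda/4)^{-1/2}$. Combining this with \eqref{jensen} proves \eqref{zero-weight}.
\end{proof}

Let $X$ be the span of $x_1,\dots,x_K$, and let $H\cong\mathrm U(N-K)$ be the group of unitary matrices that fix $X$ pointwise. The samples can be interpolated if and only if $U$ lies in the compact set $S:=\Phi_MH$. Thus
\begin{equation}\label{reduction}
 p(N,K,M)=\mathbb E\,\nu(S).
\end{equation}
Let $m_\lambda$ be the dimension of the space of $H$-invariant vectors of $\rho_\lambda$, and set
$$
 n:=2NK-K^2-1\geq NK/2,\qquad\Delta:=M(N-1)-n.
$$
The two cases of Theorem \ref{Theorem:threshold} are $\Delta<0$ and $\Delta\geq0$. The fourth lemma counts low-frequency functions by the classical device of comparing them with their Taylor polynomials.

\begin{lemma}\label{Lemma:count}
For every $t>0$,
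$$
 \sum_{\lambda\in\Lambda_N,\ \kappa_\lambda\leq t^2}d_\lambda m_\lambda\leq\left(3+\frac{70t}{\sqrt K}\right)^n.
$$
\end{lemma}

\begin{proof}
By Schur orthogonality, the sum is the dimension of the space $\mathcal F$ spanned by the functions $g\mapsto\langle\rho_\lambda(g)u,u'\rangle$, where $\lambda$ is as in the sum and $u$ is $H$-invariant. These functions are right invariant under the group $\tilde H$ generated by $H$ and the unitary scalars. Let $\mathfrak m$ be the Frobenius-orthogonal complement of the Lie algebra of $\tilde H$ in the skew-Hermitian matrices. Its dimension is $N^2-(N-K)^2-1=n$.

Every coset $gH$ contains a matrix that is the identity on $(X+gX)^\perp$. Such a matrix has a logarithm of Frobenius norm at most $\pi\sqrt{2K}$. The normal homogeneous space $\mathrm U(N)/\tilde H$ therefore has diameter at most $\pi\sqrt{2K}$. Its geodesics from the base point are $s\mapsto e^{sA}\tilde H$ with $A\in\mathfrak m$ \cite[Chap.~3]{cheeger}. Hence every coset equals $e^A\tilde H$ for some $A\in\mathfrak m$ with $\|A\|_F\leq\pi\sqrt{2K}$.

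Fix such an $A$ and $f\in\mathcal F$. All weights of the representations involved have Euclidean norm at most $\|\lambda\|_2\leq Nt$, by \eqref{casimir}. So $s\mapsto f(e^{sA})$ is an exponential sum with frequencies in $[-\tau,\tau]$, where $\tau:=\pi\sqrt{2K}Nt$. By Bernstein's inequality \cite[Chap.~11]{boas}, its $k$-th derivative is bounded on $\mathbb R$ by $\tau^k\|f\|_\infty$.

Put $r=\lfloor e\tau\rfloor$. Suppose that the Taylor polynomial of degree $r$ at $0$ of the function $A\mapsto f(e^A)$ on $\mathfrak m$ vanishes. Taylor's formula then gives
$$
 \|f\|_\infty\leq\frac{\tau^{r+1}}{(r+1)!}\|f\|_\infty\leq\left(\frac{e\tau}{r+1}\right)^{r+1}\|f\|_\infty,
$$
which forces $f=0$. Therefore $\dim\mathcal F\leq\binom{n+r}n\leq(e+er/n)^n$. Finally, $er/n\leq2\sqrt2\pi e^2t/\sqrt K\leq70t/\sqrt K$.
\end{proof}

Write $B(U,\varepsilon):=\{W\in\mathrm U(N):\|W-U\|\leq\varepsilon\}$ and $v(\varepsilon):=\nu(B(I,\varepsilon))$. All distances below are in the operator norm. The fifth lemma restates the covering number estimate for $\mathrm U(N)$ in \cite{szarek} in terms of the measure of balls.

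\begin{lemma}\label{Lemma:ball}
There is an absolute constant $C_1\geq1$ such that $v(\varepsilon)\leq(C_1\varepsilon)^{N^2}$ for all $\varepsilon>0$, and $v(\varepsilon)\geq(\varepsilon/C_1)^{N^2}$ for $0<\varepsilon\leq1$.
\end{lemma}

The sixth lemma shows that most targets are close to $S$. It combines the preceding estimates with the Plancherel method for random walks on groups \cite{diaconis,rosenthal}.

\begin{lemma}\label{Lemma:second-moment}
Let $N\geq3$, $10^6\log N\leq K\leq N$, $\Delta\geq0$ and $0<\varepsilon\leq1$. Then
$$
 \mathbb E\,\nu\{U:\dist(U,S)>\varepsilon\}\leq2e^{-K/1600}+
 \begin{cases}
 2^{-n}&\mbox{if }\Delta\geq1,\\
 2^{-n}\left(2+\log_2\frac1{v(\varepsilon)}\right)&\mbox{if }\Delta=0.
 \end{cases}
$$
\end{lemma}

\begin{proof}
Fix the mixers. Let $R,D_1,\dots,D_M,h$ be independent and uniformly distributed on $B(I,\varepsilon),\mathbb T,\dots,\mathbb T,H$, respectively. The matrix $RD_MV_M\cdots D_1V_1h$ has a bounded density $f$ with respect to $\nu$. This density vanishes wherever $\dist(U,S)>\varepsilon$, so the measure of that set is at most $\|f-1\|_{L^2(\nu)}^2$.

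As $B(I,\varepsilon)$ is invariant under conjugation, $\mathbb E\rho_\lambda(R)=a_\lambda I$ with $|a_\lambda|\leq1$. Plancherel's formula gives
\begin{equation}\label{kernel}
 \sum_\lambda d_\lambda^2|a_\lambda|^2=1/v(\varepsilon).
\end{equation}
Let $P_\lambda$ and $Q_\lambda$ be the orthogonal projections onto the $\mathbb T$-invariant and $H$-invariant vectors. Then
$$
 \int f\rho_\lambda\,d\nu=a_\lambda P_\lambda\rho_\lambda(V_M)\cdots P_\lambda\rho_\lambda(V_1)Q_\lambda.
$$
By Schur's lemma, $\mathbb E[\rho_\lambda(V_j)^*P_\lambda\rho_\lambda(V_j)]=(z_\lambda/d_\lambda)I$. We apply Plancherel's formula, integrate over $V_M,\dots,V_1$ in turn, and use Lemma \ref{Lemma:zero-weight} to get
\begin{align}
 \mathbb E\|f-1\|_{L^2(\nu)}^2&=\sum_{\lambda\in\Lambda_N\setminus\{0\}}|a_\lambda|^2d_\lambda m_\lambda\left(\frac{z_\lambda}{d_\lambda}\right)^M\nonumber\\
 &\leq\sum_{\lambda\in\Lambda_N\setminus\{0\}}|a_\lambda|^2d_\lambda m_\lambda\left(1+\frac{\kappa_\lambda}4\right)^{-(n+\Delta)/2}.\label{series}
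\end{align}

Consider first the terms with $\kappa_\lambda\leq4^5$. Put $k=\|\lambda\|_1$, an even integer with $k\geq2$. Since $\sum_j\lambda_j=0$,
$$
 \sum_{i<j}(\lambda_i-\lambda_j)=\frac12\sum_i\sum_j|\lambda_i-\lambda_j|\geq\frac12\sum_iN|\lambda_i|=\frac{Nk}2,
$$
so $\kappa_\lambda\geq k/(2N)$. By concavity, $\log(1+t/4)\geq t/200$ on $[0,4^5]$. It follows that
$$
 (1+\kappa_\lambda/4)^{-n/2}\leq e^{-n\kappa_\lambda/400}\leq e^{-Kk/1600}.
$$
Each $\lambda\in\Lambda_N$ with $\|\lambda\|_1=k$ occurs in $(\mathbb C^N)^{\otimes k/2}\otimes((\mathbb C^N)^*)^{\otimes k/2}$. The dimensions of these representations thus sum to at most $N^k$, and $\sum_{\|\lambda\|_1=k}d_\lambda m_\lambda\leq N^{2k}$. The terms under consideration contribute at most
\begin{equation}\label{low}
 \sum_{k\geq2}\left(N^2e^{-K/1600}\right)^k\leq\sum_{k\geq2}e^{-Kk/3200}\leq2e^{-K/1600}.
\end{equation}

For $j\geq5$, let $\Sigma_j$ be the part of \eqref{series} with $4^j<\kappa_\lambda\leq4^{j+1}$. In this range the last factor in \eqref{series} is at most $2^{-(j-1)(n+\Delta)}$. Lemma \ref{Lemma:count} with $t=2^{j+1}$, together with $K\geq10^6$, gives
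\begin{equation}\label{high}
 \Sigma_j\leq\left(6\cdot2^{-j}+\frac{280}{\sqrt K}\right)^n2^{-(j-1)\Delta}\leq2^{-n}2^{-(j-1)\Delta}.
\end{equation}
If $\Delta\geq1$, then $\sum_{j\geq5}\Sigma_j\leq2^{-n}$. If $\Delta=0$, we also use \eqref{kernel} and $m_\lambda\leq d_\lambda$, which give $\Sigma_j\leq2^{-(j-1)n}/v(\varepsilon)$. Combined with \eqref{high}, this yields
$$
 \sum_{j\geq5}\Sigma_j\leq2^{-n}\sum_{j\geq5}\min\left\{1,\frac{2^{-(j-2)}}{v(\varepsilon)}\right\}\leq2^{-n}\left(2+\log_2\frac1{v(\varepsilon)}\right).
$$
Adding \eqref{low} finishes the proof.
\end{proof}

When $\Delta=0$, as happens for $K=N$ and $M=N+1$, we cannot let $\varepsilon\to0$ in Lemma \ref{Lemma:second-moment}. However, the loss is only logarithmic in $1/\varepsilon$, so a crude bound near the boundary $\partial S$ will suffice.

To parameterize $S$, normalize the last entries of $D_1,\dots,D_{M-1}$ to be $1$, which does not change $\Phi_M$. Write elements of $H$ as $e^A$, with $A$ expanded in a Frobenius-orthonormal basis of the Lie algebra of $H$. The remaining phases and the coordinates of $A$ define a smooth map
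\begin{equation}\label{Psi}
 \Psi:\mathbb R^{N^2+\Delta}\to\mathrm U(N),\qquad\Psi=D_MV_M\cdots D_1V_1e^A.
\end{equation}
Its image is $S$, and the cube $\mathcal Q:=[-\pi\sqrt N,\pi\sqrt N]^{N^2+\Delta}$ is already mapped onto $S$. For skew-Hermitian $A,A'$, Duhamel's formula bounds the $k$-th derivative of $t\mapsto e^{A+tA'}$ by $\|A'\|^k$. Leibniz's rule then gives
\begin{equation}\label{derivatives}
 \left\|\frac{d^k}{dt^k}\Psi(u+tu')\right\|\leq\|u'\|_1^k,\qquad k=1,2.
\end{equation}
The seventh lemma is an elementary case of the quantitative Sard theorem; compare \cite{yomdin}.

\begin{lemma}\label{Lemma:sard}
If $\Delta=0$, then for all mixers and $0<\varepsilon\leq1$,
$$
 \nu\{U:\dist(U,\partial S)\leq\varepsilon\}\leq(120C_1N^3)^{N^2}\sqrt\varepsilon.
$$
\end{lemma}

\begin{proof}
By the inverse function theorem, each point of $\partial S$ is the image of a critical point of $\Psi$ in $\mathcal Q$. Put $\delta=\sqrt\varepsilon$, and cover $\mathcal Q$ by at most $(8N^3/\delta)^{N^2}$ cubes of $\ell_1$-diameter $\delta$.

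Consider a cube containing a critical point $u_0$. By \eqref{derivatives}, for $u$ in this cube, $\Psi(u)$ is within $\varepsilon/2$ of $\Psi(u_0)+\Psi'(u_0)(u-u_0)$. The latter points lie in a ball of radius $\delta$ in a real affine space of matrices of dimension at most $N^2-1$. By the usual volume argument, this ball is covered by at most $(3/\delta)^{N^2-1}$ balls of radius $\delta^2=\varepsilon$.

The $\varepsilon$-neighborhood of $\partial S$ is thus covered by at most $(24N^3)^{N^2}\delta^{1-2N^2}$ balls of radius $5\varepsilon/2$ in the space of matrices. Each of them meets $\mathrm U(N)$ in a set of measure at most $v(5\varepsilon)\leq(5C_1\delta^2)^{N^2}$. Multiplying the two bounds proves the lemma.
\end{proof}

We can now prove the first main result. For $\mathcal A\subseteq\mathrm U(N)$, write $\mathcal A^{-\varepsilon}:=\{U:B(U,\varepsilon)\subseteq\mathcal A\}$.

\begin{proof}[Proof of Theorem \ref{Theorem:threshold}]
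Take $c_0=1/3200$ and a sufficiently large $C_0\geq10^6$. Note that $N\geq K\geq C_0$.

If $\Delta<0$, then $S$ is a smooth image of a space of dimension less than $N^2$, by \eqref{Psi}. Hence $\nu(S)=0$.

If $\Delta\geq1$, let $\varepsilon\to0$ in Lemma \ref{Lemma:second-moment}. Since $S$ is closed, we obtain
$$
 1-\mathbb E\,\nu(S)\leq2e^{-K/1600}+2^{-n}\leq e^{-c_0K}.
$$

If $\Delta=0$, set
\begin{equation}\label{epsilon}
 \varepsilon:=(120C_1N^3)^{-2N^2}e^{-2N}.
\end{equation}
By Lemma \ref{Lemma:ball}, there is an absolute constant $C_2$ such that
\begin{equation}\label{log-volume}
 \log_2\frac1{v(\varepsilon)}\leq C_2N^4\log N.
\end{equation}
The ball $B(I,\varepsilon)$ is connected, as one sees by shrinking the arguments of the eigenvalues, and so are its translates. A ball that meets $S$ and avoids $\partial S$ is therefore contained in $S$. In other words, every $U\notin S^{-\varepsilon}$ satisfies $\dist(U,S)>\varepsilon$ or $\dist(U,\partial S)\leq\varepsilon$. Lemmas \ref{Lemma:second-moment} and \ref{Lemma:sard} give
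\begin{equation}\label{interior}
 1-\mathbb E\,\nu(S^{-\varepsilon})\leq2e^{-K/1600}+2^{-NK/2}(2+C_2N^4\log N)+e^{-N}\leq e^{-c_0K},
\end{equation}
provided $C_0$ is large enough. Since $S^{-\varepsilon}\subseteq S$, the theorem follows from \eqref{reduction}.
\end{proof}

For Theorem \ref{Theorem:universal}, we show that each further layer squares the measure of the exceptional set. This is a continuous version of a covering argument for finite groups \cite{babai}.

\begin{lemma}\label{Lemma:squaring}
Fix $\varepsilon>0$ and put $\beta_M:=1-\nu(\Phi_M^{-\varepsilon})$. Then
$$
 \mathbb E[\beta_{M+1}\mid V_1,\dots,V_M]\leq\beta_M^2.
$$
\end{lemma}

\begin{proof}
Write $\mathcal A=\mathrm U(N)\setminus\Phi_M^{-\varepsilon}$ and $V=V_{M+1}$. For every $D\in\mathbb T$, the set $\Phi_{M+1}$ contains $V\Phi_M$ and $DV\Phi_M$. Left multiplication is an isometry, so
$$
 \beta_{M+1}\leq\nu(V\mathcal A\cap DV\mathcal A)=\nu(\mathcal A\cap V^*DV\mathcal A).
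$$
The left-hand side does not depend on $D$. We may therefore take $D$ to be the diagonal matrix of eigenvalues of an independent Haar matrix. By the Weyl integration formula, $V^*DV$ then has law $\nu$, and it is independent of $V_1,\dots,V_M$. Fubini's theorem gives $\int\nu(\mathcal A\cap g\mathcal A)\,d\nu(g)=\nu(\mathcal A)^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem:universal}]
We first recall the argument of \cite{alvarez} for the lower bound. If $V_1\in\Phi_{N+1}$, then $V_{N+1}=D(D_NV_N\cdots D_2V_2)^{-1}$ for some $D,D_2,\dots,D_N\in\mathbb T$. For fixed $V_2,\dots,V_N$, these matrices form a smooth image of a space of dimension $N+(N-1)^2<N^2$. Hence $M^*\geq N+2$ almost surely.

For the upper bound, let $\varepsilon$ be given by \eqref{epsilon} and put $\gamma=e^{-c_0N/3}$. For $K=N$ and $M=N+1$, we have $\Delta=0$ and $S=\Phi_{N+1}$. Thus \eqref{interior} gives $\mathbb E\beta_{N+1}\leq\gamma^3$ for large $N$. By Markov's inequality and Lemma \ref{Lemma:squaring},
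$$
 \mathbb P[\beta_{N+1}>\gamma^2]\leq\gamma,\qquad\mathbb P[\beta_{M+1}>\beta_M^2/\gamma]\leq\gamma\quad\mbox{for every }M.
$$
Let $r=\lceil4\log_2N\rceil-1$, so that $2^r\geq N^4/2$. With probability at least $1-(r+1)\gamma$, we have $\beta_{N+1}/\gamma\leq\gamma$ and $\beta_{M+1}/\gamma\leq(\beta_M/\gamma)^2$ for $M=N+1,\dots,N+r$. On this event,
$$
 \beta_{N+1+r}\leq\gamma^{2^r}\leq e^{-c_0N^5/6}<v(\varepsilon),
$$
where the last step follows from \eqref{log-volume} for $N\geq N_0$.

Suppose that some $U$ were missing from $\Phi_{N+1+r}$. Then $B(U,\varepsilon)$ would be disjoint from $\Phi_{N+1+r}^{-\varepsilon}$, which would give $\beta_{N+1+r}\geq v(\varepsilon)$. This contradiction shows that $\Phi_{N+1+r}=\mathrm U(N)$. Finally, $(r+1)\gamma\leq e^{-c_1N}$ with $c_1=c_0/4$ once $N_0$ is large enough.
\end{proof}

It remains to prove Corollary \ref{Corollary:relu}. We use large biases to keep the ReLUs linear inside a factorization, and cancel the accumulated offset at its end. This device was used for convolutional networks in \cite{zhou,linsb} and for frozen random networks in \cite{giannou}.

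\begin{proof}[Proof of Corollary \ref{Corollary:relu}]
For large $N$, the $M$ layers contain $L':=\lfloor(1+1/N)L\rfloor$ disjoint blocks of $N+\lceil4\log_2N\rceil$ consecutive layers. If fewer than $L$ of these blocks are universal, then more than $L/N$ of them are not. By Theorem \ref{Theorem:universal} and Markov's inequality, this has probability at most $(NL'/L)e^{-c_1N}\leq(N+1)e^{-c_1N}$. Otherwise, we can split the $M$ layers into $L$ consecutive groups, each containing a universal block. Every group is then universal.

By the positive homogeneity of $\sigma$, we may assume $\|A_\ell\|\leq1$ for all $\ell$ after extracting a factor $a>0$ from $f$. It suffices to realize one map $x\mapsto\sigma(Ax+\theta)$ with $\|A\|\leq1$ on a bounded subset of $\mathbb R^N$, using one group.

Write a singular value decomposition as $A=O_1(\cos\Theta)O_2$, with $O_1,O_2$ real orthogonal and $\Theta$ real diagonal. The matrix $U=O_1e^{i\Theta}O_2$ is unitary, and $\operatorname{Re}(Ux)=Ax$ for real $x$. Choose the masks of the group so that its linear part is $U$.

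In all but the last layer of the group, take biases $t_j(1+i)\mathbf 1$. Choose the $t_j$ successively, so large that all pre-activations have positive real and imaginary parts on the given set. The last pre-activation is then $Ux+u+b$, where $u$ does not depend on $x$ and $b$ is the last bias. Take $b=\theta-u-it\mathbf 1$ with $t\geq\sup\|x\|_2$. The imaginary part of this pre-activation is nonpositive and its real part is $Ax+\theta$. The group therefore outputs $\sigma(Ax+\theta)$, which is again real and bounded. Composing the $L$ groups proves the corollary.
\end{proof}

\end{document}
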